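\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\hE{\hat{\mathbb E}}
\def\mB{{\mathbb B}}
\def\cS{{\mathcal S}}
\def\bcS{\bar{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}

\begin{document}

\title{Multipartite $p$-spin models with symmetric couplings -- an asymptotic Banach theorem for Ising spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study ground state energies (GSE) of multipartite $p$-spin models whose Gaussian coupling tensor is \emph{symmetric}. For spherical spins, a theorem of Banach says that nothing is gained by letting the $p$ spin vectors differ. We prove that, for every fixed $p$, the same holds asymptotically for Ising spins. More generally, it holds for every permutation invariant spin set that is an orbit of a group of orthogonal maps. For other permutation invariant sets the statement can fail, but symmetrizing the couplings still lowers the GSE by a factor of at least $\sqrt p$, up to a vanishing error. For $p=2$ and zero external field, we show that the symmetric Little model has the Sherrington-Kirkpatrick free energy at all temperatures, as the 1992 simulations of Brunetti, Parisi, and Ritort suggested. We also show that symmetric, antisymmetric, and i.i.d.\ Gaussian matrices have asymptotically equal $\ell_q\to\ell_r$ norms when $r\le 2\le q$.

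\vspace*{0.25in} \noindent {\bf Index Terms: Multipartite $p$-spin models; Ground state energy; Little model; Polarization}.

\section{Introduction}

The free energy and the GSE of the Sherrington-Kirkpatrick (SK) model and of its $p$-spin versions are given by Parisi's formula \cite{Guerra,Tal,PanBook,AC}. In the multipartite models, the Hamiltonian is a $p$-linear form in $p$ different spin vectors. Its covariance is not convex in the overlaps, which long obstructed the standard methods \cite{Mourrat}. The basic example is the Little model \cite{Little}, with Hamiltonian $x^TJy$ and Ising vectors $x,y$. For $J$ with independent entries, Brunetti, Parisi, and Ritort \cite{BPR} argued by the replica method that it has the SK thermodynamics. They also reported numerical evidence for the same conclusion when $J$ is symmetric. The symmetric model describes the equilibrium of the parallel heat bath dynamics.

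For independent couplings, much is now known. Stojnic \cite{Stojnic} showed that, for even $p$ and any subset of the sphere, the multipartite GSE is at least $\sqrt p$ times the single partite one. He also gave an upper bound through partially lifted random duality theory (pl RDT), showed that the two agree for spheres (see also \cite{Subag,DM,BS}), and asked which features of a spin set, convexity in particular, are behind the agreement. Chen, Issa, and Mourrat \cite{CIM} then solved the non-convex multi-species models with centered Ising spins and reduced the balanced ones to a single species. The spherical case is in \cite{CM}, external fields are in \cite{BM}, and an approach through interpolation alone is in \cite{CCM}.

Symmetric couplings lead outside the multi-species class. The covariance becomes the permanent of the $p\times p$ matrix of all cross overlaps, and the relative position of the $p$ vectors matters. With Ising spins this is a non-convex vector spin glass, and such models have recently received a general variational formula \cite{CHI}. We are not aware of a reduction of that formula, in the present case, to the scalar Parisi formula.

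The same problem has a classical meaning. The symmetric multipartite GSE is the norm of a symmetric $p$-linear form, and the single partite GSE is the maximum of the associated polynomial. Banach \cite{Banach} proved that the form and the polynomial have equal norms on a Hilbert space. On other normed spaces the ratio can reach $p^p/p!$ \cite{Dineen}. Equality already fails for $x_1^2-x_2^2$ on the square $[-1,1]^2$, where the ratio is $2$.

Our main result, Theorem \ref{thm:main}, shows that on the cube the ratio tends to $1$ for Gaussian polynomials of any fixed degree. The proof takes $p$ independent copies of the \emph{entire} $p$-tuple of spin vectors and couples them so that the Hamiltonian becomes an average of $p!$ values of one i.i.d.\ multipartite Hamiltonian. A comparison theorem shows that this coupling does not change the GSE to leading order. The factor $\sqrt p$ of \cite{Stojnic} thus appears twice, once for tuples and once for single vectors, and cancels. No variational formula has to be evaluated, and the errors are polynomially small in the dimension. Section \ref{sec:spec} treats the zero field Little model and the operator norms of Gaussian matrices, and shows that convexity of the spin set does not suffice for the Banach identity.

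\section{Main results}

Let $n,p\ge2$, let $\cU^n$ be the Euclidean unit ball of $\mR^n$, and let $\mB^n=\{\pm n^{-1/2}\}^n$. A \emph{spin set} is a nonempty compact subset of $\cU^n$. It is \emph{permutation invariant} if it is preserved by permutations of the coordinates, and \emph{homogeneous} if it is an orbit of a closed subgroup of $O(n)$. The cube $\mB^n$, the sphere, and the set of all (signed or unsigned) rearrangements of a fixed vector have both properties.

For a tensor $A$ of independent standard normals, put
\[
A(x_1,\dots,x_p)=\sum_{i_1,\dots,i_p=1}^nA_{i_1,\dots,i_p}\prod_{j=1}^p(x_j)_{i_j},\qquad
A^s(x_1,\dots,x_p)=\frac1{p!}\sum_{\pi}A(x_{\pi(1)},\dots,x_{\pi(p)}),
\]
where $\pi$ runs over the permutations of $\{1,\dots,p\}$. For spin sets $\cS$ and $\bcS=(\cS^{(1)},\dots,\cS^{(p)})$, the single partite, multipartite, and symmetric multipartite GSEs are
\begin{align*}
\xi^0(p;\cS)&=\frac1{\sqrt n}\mE\max_{x\in\cS}A(x,\dots,x),\\
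\xi(p;\bcS)&=\frac1{\sqrt n}\mE\max_{x_j\in\cS^{(j)}}A(x_1,\dots,x_p),\\
\xi^s(p;\bcS)&=\frac1{\sqrt n}\mE\max_{x_j\in\cS^{(j)}}A^s(x_1,\dots,x_p).
\end{align*}
We keep $n$ finite, and write $\cS$ for $\bcS$ when all the sets equal $\cS$. Clearly $\xi^0(p;\cS)\le\xi^s(p;\cS)$.

Two standard facts will be used repeatedly. First, $\|A\|=\max_{x_j\in\cU^n}|A(x_1,\dots,x_p)|$ satisfies $\mE\|A\|\le p\sqrt n$. Second, if $Y_1,\dots,Y_N$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\mE\max_iY_i\le\max_i\mE Y_i+\lambda\sqrt{2\log N}.
\end{equation}

We begin with the comparison theorem. Fix $D\ge1$ and a partition of $\{1,\dots,D\}$ into \emph{blocks}. A configuration is $\sigma=(x_1,\dots,x_D)\in(\cU^n)^D\subset\mR^{nD}$. The overlap $R(\sigma,\sigma')$ is the $D\times D$ matrix whose $(i,j)$ entry is $x_i^Tx_j'$ when $i,j$ are in the same block, and $0$ otherwise. Let $\cR$ be the set of matrices with this block pattern and entries in $[-1,1]$.

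Two kinds of maps act on configurations. A \emph{block rotation} applies one orthogonal $n\times n$ matrix to all the vectors of a block, possibly a different one for each block. It preserves overlaps. A \emph{relabeling} $\pi$ permutes the vectors $x_1,\dots,x_D$, taking blocks to blocks, and may change the signs of some of them. Viewed as a signed $D\times D$ permutation matrix, it maps $R$ to $\pi R\pi^T$.

\begin{theorem}\label{thm:comp}
Let $\Sigma\subset(\cU^n)^D$ be an orbit of a closed group $\Gamma$ of block rotations, with invariant probability measure $\mu$. Let $\Pi$ be a group of relabelings that preserve $\Sigma$ and $\mu$. For $r\in\{0,1\}$, let $H_r(\sigma)=G_r^T\Phi_r(\sigma)$, where $G_r$ is a finite dimensional standard Gaussian vector and $\Phi_r$ is continuous. Suppose that $\mE H_r(\sigma)H_r(\sigma')=n\kappa_r(R(\sigma,\sigma'))$, where the functions $\kappa_r:\cR\to\mR$ satisfy:
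\begin{itemize}
\item[(a)] $\kappa_r(\pi R\pi^T)=\kappa_r(R)$ for all $\pi\in\Pi$;
\item[(b)] $\kappa_0(R)=\kappa_1(R)$ whenever $R=R^T$ and $\pi R\pi^T=R$ for all $\pi\in\Pi$;
\item[(c)] $\kappa_1-\kappa_0$ is $\Lambda$-Lipschitz in the Frobenius norm $\|\cdot\|_F$.
\end{itemize}
Then, with $C$ depending only on $D$,
\[
\left|\frac1n\mE\log\int e^{H_1}d\mu-\frac1n\mE\log\int e^{H_0}d\mu\right|\le C(1+\Lambda)n^{-1/11}.
\]
\end{theorem}

\begin{proof}
The proof has four parts. We add a weak hierarchical field that respects all the symmetries, and show that at most of its levels the overlap is close to its mean.

\medskip\noindent\underline{\emph{Interpolation}}: Let $K=\lceil n^{2/11}\rceil$ and $a=K^2$. Take $G_0,G_1$ independent and write $h_0=(G_0,G_1)$. Let $h_1,\dots,h_K$ be further independent standard Gaussian vectors in $\mR^{nD}$. For $t\in[0,1]$ define
\begin{gather*}
\cH(\sigma)=\sqrt t\,H_1(\sigma)+\sqrt{1-t}\,H_0(\sigma)+a\sum_{k=1}^Kh_k^T\sigma,\\
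X_K=\log\int e^{\cH}d\mu,\qquad X_{k-1}=\frac Kk\log\mE_{h_k}e^{\frac kKX_k}\quad(1\le k\le K),\qquad f(t)=\frac1n\mE X_0.
\end{gather*}
By H\"older's inequality, $X_k$ is convex in $(h_0,\dots,h_k)$. Its first and second derivatives in these variables are bounded, which justifies the integrations by parts below. Jensen's inequality gives $\mE_{h_k}X_k\le X_{k-1}\le\log\mE_{h_k}e^{X_k}$. Together with convexity and $|\sigma|^2\le D$, this yields
\begin{equation}\label{eq:ends}
0\le f(r)-\frac1n\mE\log\int e^{H_r}d\mu\le\frac{Ka^2D}{2n}\le Cn^{-1/11},\qquad r\in\{0,1\}.
\end{equation}

Let $\hE$ denote expectation under the law of $(h_0,\dots,h_K,\sigma)$ whose density, relative to the product of the Gaussian measure and $\mu$, is
\begin{equation}\label{eq:dens}
e^{\cH(\sigma)-X_K}\prod_{k=1}^Ke^{\frac kK(X_k-X_{k-1})}=\exp\Big(\cH(\sigma)-\frac1K\sum_{l=0}^{K-1}X_l\Big).
\end{equation}
The factors on the left are the successive conditional densities, and $h_0$ remains standard Gaussian. Let $\hE_k$ be the conditional expectation given $h_0,\dots,h_k$, with $\hE_{-1}=\hE$. Differentiating the recursion gives $\partial_zX_l=\hE_l\partial_z\cH$ when $z$ is $t$ or a coordinate of $h_0,\dots,h_l$. If $z$ is a coordinate of $h_k$ and $u$ is bounded, integration by parts in (\ref{eq:dens}) therefore gives
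\begin{equation}\label{eq:ibp}
\hE_{k-1}[z\,u(\sigma)]=\hE_{k-1}\Big[u(\sigma)\Big(\partial_z\cH(\sigma)-\frac1K\sum_{l=k}^{K-1}\hE_l\partial_z\cH\Big)\Big].
\end{equation}

Let $R_l$ be the overlap of two configurations drawn independently from the conditional law of $\sigma$ given $h_0,\dots,h_l$. Put $\kappa=\kappa_1-\kappa_0$ and $Q=R(\sigma,\sigma)$, which is constant on $\Sigma$. From (\ref{eq:ibp}) with $k=0$, for $0<t<1$,
\[
f'(t)=\frac12\Big(\kappa(Q)-\frac1K\sum_{l=0}^{K-1}\hE\kappa(R_l)\Big).
\]
The matrices $Q$ and $\hE R_l$ are symmetric. They are also $\Pi$-invariant, because relabelings in $\Pi$ preserve $\mu$ and the law of each of the independent processes $H_0$, $H_1$, and $\sigma\mapsto h_k^T\sigma$. By (b), $\kappa$ vanishes at these matrices. Hence
\begin{equation}\label{eq:der}
|f'(t)|\le\frac\Lambda{2K}\sum_{l=0}^{K-1}\hE\|R_l-\hE R_l\|_F.
\end{equation}

\medskip\noindent\underline{\emph{Conditional fluctuations}}: Set $M_l=\hE_l\sigma$, $V_l=\hE_l\sigma\sigma^T-M_lM_l^T$, and $d_k=\hE|M_k-M_{k-1}|^2$. Since $(M_l)$ is a martingale, $\sum_{k=1}^Kd_k\le D$. For $1\le k\le K$, (\ref{eq:ibp}) gives
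\begin{equation}\label{eq:hs}
\hE_{k-1}[h_k\sigma^T]=a\,\hE_{k-1}\Big[\sigma\sigma^T-\frac1K\sum_{l=k}^{K-1}M_lM_l^T\Big].
\end{equation}
The vector $s=h_k-\frac kKaM_k$ is minus the gradient of the log of the conditional Lebesgue density of $h_k$ given $h_0,\dots,h_{k-1}$. Integration by parts and convexity give
\[
\hE_{k-1}ss^T=I-\frac kK\hE_{k-1}\nabla^2_{h_k}X_k\preceq I.
\]
By Cauchy-Schwarz, $|\hE_{k-1}[su]|^2\le\hE_{k-1}u^2$ for each coordinate $u$ of $\sigma$. Thus $\|\hE_{k-1}s\sigma^T\|_F\le\sqrt D$. On the other hand, (\ref{eq:hs}) gives
\[
\hE_{k-1}s\sigma^T=a\,\hE_{k-1}\Big[\frac kKV_k+\frac1K\sum_{l=k}^{K-1}V_l\Big]\succeq\frac aK\hE_{k-1}V_k\succeq0.
\]
So $\|\hE_{k-1}V_k\|_F\le\sqrt D/K$. The matrix $V_{k-1}-\hE_{k-1}V_k$ is positive semidefinite and has expected trace $d_k$. Therefore $\hE\|V_{k-1}\|_F\le\sqrt D/K+d_k$.

Fix $i,j$ in the same block, and use superscripts for the $n$-dimensional components of vectors and matrices. The conditional mean of $(R_l)_{ij}$ is $P_l=(M_l^i)^TM_l^j$. Its conditional variance is
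\[
\mathrm{tr}(V_l^{ii}V_l^{jj})+(M_l^j)^TV_l^{ii}M_l^j+(M_l^i)^TV_l^{jj}M_l^i\le3\|V_l\|_F.
\]
Consequently,
\begin{equation}\label{eq:fl1}
\hE|(R_{k-1})_{ij}-P_{k-1}|\le\sqrt{3\big(\sqrt D/K+d_k\big)}.
\end{equation}

\medskip\noindent\underline{\emph{Fluctuations of the conditional mean}}: Let $U_k=(h_k^i)^Tx_j$ for $1\le k\le K$. For fixed $\sigma$, the exponent on the right of (\ref{eq:dens}) is concave in $(h_0,\dots,h_K)$. The Brascamp-Lieb inequality \cite{BL} states that, under a law with a log-concave density relative to the standard Gaussian measure, a linear form $w^Th$ has variance at most $|w|^2$. So the variance of $U_k$ given $\sigma$ is at most $1$.

Moreover, $\hE[U_k\mid\sigma]$ does not depend on $\sigma$. To see this, take $g\in\Gamma$ and replace $H_r$ by $H_r\circ g^{-1}$ and $h_l$ by $gh_l$ for $l\ge1$. This preserves the law of the disorder and the value of every $X_l$. The new values of $\cH$ and $U_k$ at $g\sigma$ are the old values at $\sigma$, since $i$ and $j$ share a block. The claim follows because $\Gamma$ is transitive on $\Sigma$. Thus $U_k$ has variance at most $1$ under $\hE$.

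Taking the trace of the $(i,j)$ component of (\ref{eq:hs}), at levels $k$ and $k+1$, we get
\[
\hE_{k-1}[U_{k+1}-U_k]=\frac aK\hE_{k-1}P_k,\qquad1\le k\le K-1.
\]
Hence $\hE_{k-1}P_k$ has standard deviation at most $2/K$. The martingale property also gives $|\hE_{k-1}P_k-P_{k-1}|\le\hE_{k-1}|M_k-M_{k-1}|^2$. It follows that
\begin{equation}\label{eq:fl2}
\hE|P_{k-1}-\hE P_{k-1}|\le2/K+2d_k,\qquad1\le k\le K-1.
\end{equation}

\medskip\noindent\underline{\emph{Conclusion}}: Insert (\ref{eq:fl1}) and (\ref{eq:fl2}) into the terms $l\le K-2$ of (\ref{eq:der}), and bound the last term by $2D$. Since $\sum d_k\le D$, Jensen's inequality gives $|f'(t)|\le C\Lambda K^{-1/2}\le C\Lambda n^{-1/11}$. Together with (\ref{eq:ends}), this proves the theorem.
\end{proof}

\begin{remark}
The ingredients of this proof have precedents. The interpolation is Guerra's \cite{Guerra}. Deducing overlap identities from the concentration of a perturbation goes back to \cite{GG}. Synchronization of overlaps is due to Panchenko \cite{PanVec}, and synchronization with an added cascade to Mourrat \cite{Mourrat}. The bound on $V_l$ is in the spirit of stochastic localization \cite{Eldan}. Conditional log-concavity of the disorder also appears in recent work on concavity in the variances, e.g., \cite{OneD}. Symmetry reductions related to Theorem \ref{thm:comp} are in \cite{Issa,BS,CIM,CM}. What we need is a version for vector spins on arbitrary orbits, with a perturbation that is exactly symmetric.
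\end{remark}

\begin{corollary}\label{cor:gs}
In the setting of Theorem \ref{thm:comp}, suppose also that the Lipschitz constants of $H_0$ and $H_1$ on $\Sigma$ have expectation at most $\Lambda n$. Then, with $C$ depending only on $D$,
\[
\frac1n\Big|\mE\max_\Sigma H_1-\mE\max_\Sigma H_0\Big|\le C(1+\Lambda)n^{-1/22}\log n.
\]
\end{corollary}

\begin{proof}
Let $\beta=n^{1/22}$. The set $\Sigma$ is covered by at most $(1+2\beta\sqrt D)^{nD}$ balls of radius $1/\beta$ centered in $\Sigma$. All balls of this radius centered in $\Sigma$ have the same $\mu$-measure. Integrating over the one around a maximizer gives
\[
0\le\mE\max_\Sigma H_r-\frac1\beta\mE\log\int e^{\beta H_r}d\mu\le\frac{\Lambda n}\beta+\frac{nD}\beta\log(1+2\beta\sqrt D).
\]
Now apply Theorem \ref{thm:comp} to $\beta H_0$ and $\beta H_1$, with $\beta^2\Lambda$ in place of $\Lambda$.
\end{proof}

In each use of Corollary \ref{cor:gs} below, $H_r/\sqrt n$ is a fixed linear combination of values of Gaussian $p$-linear forms. Since $\mE\|A\|\le p\sqrt n$, the constant $\Lambda$ will depend only on $p$.

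To pass from a set of $p$-tuples to one orbit, we need a count. Put $\epsilon=n^{-1/(10p)}$ and $L=\epsilon^{-2}$. A \emph{grid vector} is an element of $\cU^n$ with entries in $(\epsilon/\sqrt n)\mathbb Z$. Rounding the entries toward zero maps any $x\in\cU^n$ to a grid vector within distance $\epsilon$. An entry is \emph{large} if its absolute value exceeds $L\epsilon/\sqrt n$. A vector in $\cU^n$ has at most $n\epsilon^2$ large entries.

\begin{lemma}\label{lem:count}
Under simultaneous permutations of the coordinates, the $p$-tuples of grid vectors form at most $\exp(Cn\epsilon^2\log n)$ orbits, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
An orbit is determined by the multiset of rows of the associated $n\times p$ matrix. The multiplicities of the rows without large entries can be chosen in at most $(n+1)^{(2L+1)^p}$ ways. There are at most $pn\epsilon^2$ other rows, each with at most $(2\sqrt n/\epsilon+1)^p$ possible values. Finally, $L^p=n^{1/5}\le n\epsilon^2$.
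\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For each $p\ge2$ there are $c,C>0$, depending only on $p$, such that the following hold for all $n\ge2$.
\begin{itemize}
\item[(i)] If the spin sets $\cS^{(1)},\dots,\cS^{(p)}$ are permutation invariant, then
\[
\sqrt p\,\xi^s(p;\bcS)\le\xi(p;\bcS)+Cn^{-c}.
\]
\item[(ii)] If the spin set $\cS$ is homogeneous, then $|\xi(p;\cS)-\sqrt p\,\xi^0(p;\cS)|\le Cn^{-c}$.
\item[(iii)] If $\cS$ is both permutation invariant and homogeneous, then
\[
\xi^0(p;\cS)\le\xi^s(p;\cS)\le\xi^0(p;\cS)+Cn^{-c}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (iii) follows from (i) and (ii). Let $A_1,\dots,A_p$ be independent copies of $A$.

\medskip\noindent\underline{\emph{Part (i) on one orbit}}: Let $T\subseteq\cS^{(1)}\times\dots\times\cS^{(p)}$ be an orbit under simultaneous permutations of the coordinates. Take $D=p^2$ and $\Sigma=T^p$, so that block $l$ is a tuple $(x_1^{(l)},\dots,x_p^{(l)})\in T$. The group $\Gamma$ permutes the coordinates separately in each block, and $\Pi$ permutes the blocks. An overlap consists of $p$ matrices $R^{(1)},\dots,R^{(p)}$ of size $p\times p$. Define
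\[
H_0=\sqrt{\frac np}\sum_{l=1}^pA_l^s\big(x_1^{(l)},\dots,x_p^{(l)}\big),\qquad
H_1=\frac{\sqrt n}{p!}\sum_\pi A\big(x^{(1)}_{\pi(1)},\dots,x^{(p)}_{\pi(p)}\big).
\]
Their covariances are given by
\[
\kappa_0=\frac1p\sum_{l=1}^p\frac1{(p!)^2}\sum_{\pi,\pi'}\prod_{j=1}^pR^{(l)}_{\pi(j),\pi'(j)},\qquad
\kappa_1=\frac1{(p!)^2}\sum_{\pi,\pi'}\prod_{j=1}^pR^{(j)}_{\pi(j),\pi'(j)}.
\]
Both are invariant under permutations of the blocks; for $\kappa_1$, such a permutation is absorbed by reindexing $\pi$ and $\pi'$. They agree when $R^{(1)}=\dots=R^{(p)}$. So Corollary \ref{cor:gs} applies.

The maximization of $H_0$ separates over the blocks, and so $\mE\max_\Sigma H_0=\sqrt{np}\,\mE\max_TA^s$. In $H_1$, the term indexed by $\pi$ is at most the maximum of $A$ over $\cS^{(\pi(1))}\times\dots\times\cS^{(\pi(p))}$. The expectation of this maximum is $\sqrt n\,\xi(p;\bcS)$ for every $\pi$. Hence $\mE\max_\Sigma H_1\le n\,\xi(p;\bcS)$. Uniformly in $T$, we obtain
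\begin{equation}\label{eq:orbit}
\sqrt{\frac pn}\,\mE\max_TA^s\le\xi(p;\bcS)+Cn^{-1/22}\log n.
\end{equation}

\medskip\noindent\underline{\emph{Part (i) in general}}: For each grid orbit that contains the rounding of a tuple in $\prod_j\cS^{(j)}$, select one such tuple and take its orbit $T$. Call the resulting family $\cT$. Every tuple of $\prod_j\cS^{(j)}$ is within $2\epsilon$, in each of its $p$ components, of a point of some $T\in\cT$. Each $\max_TA^s$ is a $1$-Lipschitz function of $A$. Lemma \ref{lem:count} and (\ref{eq:conc}) now give
\begin{equation}\label{eq:union}
\xi^s(p;\bcS)\le\max_{T\in\cT}\frac1{\sqrt n}\mE\max_TA^s+2p^2\epsilon+C\epsilon\sqrt{\log n}.
\end{equation}
Combining (\ref{eq:orbit}) and (\ref{eq:union}) proves (i).

\medskip\noindent\underline{\emph{Part (ii)}}: Take $D=p$, blocks of size one, $\Sigma=\cS^p$, and let $\Pi$ permute the blocks. We use the pair of processes from the lower bound in \cite{Stojnic},
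\[
H_0=\sqrt{\frac np}\sum_{j=1}^pA_j(x_j,\dots,x_j),\qquad H_1=\sqrt n\,A(x_1,\dots,x_p).
\]
The functions $\kappa_0=\frac1p\sum_jR_{jj}^p$ and $\kappa_1=\prod_jR_{jj}$ are $\Pi$-invariant and agree when all $R_{jj}$ are equal. The expected maxima are $n\sqrt p\,\xi^0(p;\cS)$ and $n\,\xi(p;\cS)$, so Corollary \ref{cor:gs} completes the proof.
\end{proof}

\begin{remark}
For the cube and the sphere, the limiting form of (ii) is known \cite{CIM,BS,Stojnic,CM}. Here it is a step toward (iii). Since $\xi^s\ge\xi^0$, part (i) asymptotically strengthens the lower bound of \cite{Stojnic} for permutation invariant sets, with no parity restriction on $p$.
\end{remark}

\begin{remark}\label{rem:rdt}
By (i), $\xi^s-\xi^0\to0$ along any sequence of permutation invariant sets for which $\xi-\sqrt p\,\xi^0\to0$. In particular, homogeneity is not needed for those permutation invariant sets on which the pl RDT bound of \cite{Stojnic} is exact for the single partite model.
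\end{remark}

\section{Specializations}\label{sec:spec}

For $p=2$ we can vary the degree of symmetry continuously. Let $G$ be an $n\times n$ matrix of independent standard normals, and for $\tau\in[-1,1]$ set
\[
J_\tau=\frac{\sqrt{1+\tau}}2(G+G^T)+\frac{\sqrt{1-\tau}}2(G-G^T).
\]
The off-diagonal entries have variance $1$, and transposed ones have correlation $\tau$. Thus $J_1$ is symmetric, $J_{-1}$ is antisymmetric, and $J_0=G$. With $(x,y)$ viewed as one block, the process $x^TJ_\tau y$ has covariance
\begin{equation}\label{eq:cov}
k_\tau(R)=R_{11}R_{22}+\tau R_{12}R_{21}.
\end{equation}
We also write $W=\tau G+\sqrt{1-\tau^2}\,G'$, where $G'$ is an independent copy of $G$.

\subsection{Ising specialization}

\begin{corollary}\label{cor:pol}
For fixed $p\ge2$, in probability as $n\to\infty$,
\[
\frac{\max_{x_1,\dots,x_p\in[-1,1]^n}|A^s(x_1,\dots,x_p)|}{\max_{x\in[-1,1]^n}|A^s(x,\dots,x)|}\longrightarrow1.
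\]
\end{corollary}

\begin{proof}
By multilinearity, the numerator equals $n^{p/2}\max_{x_j\in\mB^n}A^s(x_1,\dots,x_p)$. The denominator lies between $n^{p/2}\max_{x\in\mB^n}A(x,\dots,x)$ and the numerator. Both maxima over $\mB^n$ have variance at most $1$, and $\xi^0(p;\mB^n)$ converges to the positive Parisi GSE \cite{AC}. The claim follows from Theorem \ref{thm:main}(iii).
\end{proof}

For the Little model we obtain more. At every temperature, and for every value of the overlap $x^Ty$ between its two layers, it has the free energy of a pair of SK systems. For $\beta\ge0$ and each attainable $\rho$, let $T_\rho=\{(x,y)\in\mB^n\times\mB^n:x^Ty=\rho\}$ and
\[
Z_\tau(\rho)=\sum_{T_\rho}e^{\beta\sqrt n\,x^TJ_\tau y},\qquad
Z^{(2)}_\tau(\rho)=\sum_{T_\rho}e^{\beta\sqrt{n/2}\,(x^TGx+y^TWy)},\qquad
Z_{sk}=\sum_{x\in\mB^n}e^{\beta\sqrt{n/2}\,x^TGx}.
\]
When $\tau=1$, $Z^{(2)}_\tau(\rho)$ describes two replicas of one SK system with overlap $\rho$.

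\begin{theorem}\label{thm:little}
There is an absolute constant $C$ such that, for all $\beta\ge0$, $\tau\in[-1,1]$, and attainable $\rho$,
\begin{align}
\frac1n\Big|\mE\log Z_\tau(\rho)-\mE\log Z_\tau^{(2)}(\rho)\Big|&\le C(1+\beta^2)n^{-1/11},\label{eq:l1}\\
\Big|\frac1{2n}\mE\log\sum_\rho Z_\tau(\rho)-\frac1n\mE\log Z_{sk}\Big|&\le C(1+\beta^2)n^{-1/11}.\label{eq:l2}
\end{align}
\end{theorem}

\begin{proof}
The set $T_\rho$ is an orbit of the signed permutations of the coordinates, and it is preserved by the exchange of $x$ and $y$. Let $\Pi$ be generated by this exchange. The exponents in $Z_\tau(\rho)$ and $Z_\tau^{(2)}(\rho)$ have
\[
\kappa_1=\beta^2k_\tau(R),\qquad\kappa_0=\frac{\beta^2}2\big(R_{11}^2+R_{22}^2+\tau R_{12}^2+\tau R_{21}^2\big).
\]
Both are $\Pi$-invariant, and
\[
\kappa_0-\kappa_1=\frac{\beta^2}2\big((R_{11}-R_{22})^2+\tau(R_{12}-R_{21})^2\big).
\]
This vanishes on $\Pi$-invariant matrices, so Theorem \ref{thm:comp} gives (\ref{eq:l1}).

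There are $n+1$ values of $\rho$, and each log-partition function is $\beta\sqrt{2n}$-Lipschitz in the disorder. By (\ref{eq:conc}), in either model $\mE\log\sum_\rho$ and $\max_\rho\mE\log$ differ by at most $\log(n+1)+2\beta\sqrt{n\log(n+1)}$. Finally, $\sum_\rho Z_\tau^{(2)}(\rho)$ is a product of two factors, each distributed as $Z_{sk}$. This proves (\ref{eq:l2}).
\end{proof}

The case $\tau=1$ of (\ref{eq:l2}) is the conclusion suggested by the simulations in \cite{BPR}. The limit for $\tau=0$ was obtained in \cite{CIM}.

\subsection{Matrix specialization}

For matrices, the inequality in Theorem \ref{thm:main}(i) is an asymptotic equality for a large class of sets that need not be homogeneous. For $\bcS=(\cS^{(1)},\cS^{(2)})$, let
\[
\xi_\tau(\bcS)=\frac1{\sqrt n}\mE\max_{x\in\cS^{(1)},\,y\in\cS^{(2)}}x^TJ_\tau y.
\]

\begin{theorem}\label{thm:mat}
There are absolute constants $c,C>0$ with the following property. If the spin sets $\cS^{(1)},\cS^{(2)}$ are invariant under signed permutations of the coordinates, then $|\xi_\tau(\bcS)-\xi_0(\bcS)|\le Cn^{-c}$ for all $\tau\in[-1,1]$.
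\end{theorem}

\begin{proof}
We may assume that $n$ is large. Here $\epsilon=n^{-1/20}$ and $L=n^{1/10}$.

\medskip\noindent\underline{\emph{Upper bound}}: Let $T\subseteq\cS^{(1)}\times\cS^{(2)}$ be an orbit under permutations of the coordinates. Take two blocks $(x,y),(x',y')\in T$, with overlap matrices $R,R'$, and let $\Pi$ exchange the blocks. With $J_\tau'$ an independent copy of $J_\tau$, set
\[
H_0=\sqrt n\big(x^TJ_\tau y+x'^TJ'_\tau y'\big),\qquad H_1=\sqrt n\big(x^TGy'+y^TWx'\big).
\]
Then
\[
\kappa_0=k_\tau(R)+k_\tau(R'),\qquad
\kappa_1=R_{11}R'_{22}+R_{22}R'_{11}+\tau(R_{12}R'_{21}+R_{21}R'_{12}).
\]
Both are symmetric in $R,R'$, and they agree when $R=R'$. Maximizing the two terms of $H_1$ separately gives $\mE\max H_1\le2n\,\xi_0(\bcS)$. By Corollary \ref{cor:gs},
\[
\frac1{\sqrt n}\mE\max_Tx^TJ_\tau y\le\xi_0(\bcS)+Cn^{-c}.
\]
Taking the union over orbits as in (\ref{eq:union}) gives $\xi_\tau\le\xi_0+Cn^{-c}$.

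\medskip\noindent\underline{\emph{Lower bound}}: Call a pair $(u,v)$ \emph{balanced} if some signed permutation fixes $u$ and maps $v$ to $-v$. The orbit $T$ of a balanced pair under signed permutations is preserved by the relabeling $(u,v)\mapsto(u,-v)$. This relabeling preserves (\ref{eq:cov}), and its invariant matrices have $R_{12}=R_{21}=0$. Corollary \ref{cor:gs} gives
\begin{equation}\label{eq:bal}
\big|\mE\max_Tu^TJ_\tau v-\mE\max_Tu^TGv\big|\le Cn^{1/2-c}.
\end{equation}

We claim that if $x,y\in\cU^n$ are fixed and $g$ is a uniform signed permutation, then the expected squared distance from $(x,gy)$ to the set of balanced grid pairs is at most $C\epsilon^2$. First round $(x,gy)$ to a grid pair $(u,v)$. Next, simultaneously set $v_i=0$ wherever $u_i$ is large and $u_i=0$ wherever $v_i$ is large. Each vector has at most $n\epsilon^2$ large entries, so the expected squared change is at most $2\epsilon^2$.

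The coordinates with $u_iv_i\ne0$ now fall into at most $L^2$ classes according to $(|u_i|,|v_i|)$. Given the unsigned part of $g$, the signs of the products $u_iv_i$ are independent and uniform. In each class, set $v_i=0$ on just enough coordinates to make the two signs equally frequent. The expected number of changes per class is at most $\sqrt n$. So the expected squared change is at most $L^2\sqrt n\cdot L^2\epsilon^2/n\le\epsilon^2$.

Within each class, match the remaining coordinates in pairs $i,j$ with $u_iv_i=-u_jv_j$. Consider the signed permutation that swaps each matched pair with sign $u_i/u_j$, negates the coordinates where $u_i=0$, and fixes the others. It fixes $u$ and negates $v$. This proves the claim.

Let $\cT$ be the family of orbits of balanced grid pairs that lie within $\sqrt\epsilon$ of $\cS^{(1)}\times\cS^{(2)}$. Let $(x,y)$ maximize $x^TGy$ over this product, and take $g$ independent of $G$. Then $\tilde G=Gg^{-1}$ has the law of $G$, and $x^TGy=x^T\tilde Ggy$. By the claim and Markov's inequality, conditionally on $G$ the pair $(x,gy)$ is within $\sqrt\epsilon$ of some $T\in\cT$ with probability at least $1-C\epsilon$. In particular, $\cT$ is nonempty. Since $\|\tilde G\|=\|G\|$,
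\[
\sqrt n\,\xi_0(\bcS)\le\mE\max_{T\in\cT}\max_Tu^T\tilde Gv+C\sqrt\epsilon\,\mE\|G\|.
\]
By Lemma \ref{lem:count}, (\ref{eq:conc}), and (\ref{eq:bal}), the right side is at most $\max_{T\in\cT}\mE\max_Tu^TJ_\tau v+Cn^{1/2-c}$. Every point of every $T\in\cT$ is within $\sqrt\epsilon$ of $\cS^{(1)}\times\cS^{(2)}$. Hence $\xi_0\le\xi_\tau+Cn^{-c}$.
\end{proof}

\noindent\underline{\emph{\textbf{Concrete consequences}}}

\medskip
For $q\ge2$, the $\ell_q$ unit ball scaled by $n^{1/q-1/2}$ contains $\mB^n$ and is contained in $\cU^n$. Applying Theorem \ref{thm:mat} to two such balls gives
\[
\frac{\mE\|J_\tau\|_{\ell_q\to\ell_r}}{\mE\|G\|_{\ell_q\to\ell_r}}\longrightarrow1,\qquad1\le r\le2\le q\le\infty,\quad\tau\in[-1,1].
\]
Let $P_*=\lim\xi^0(2;\mB^n)/\sqrt2$ be the SK ground state constant, whose numerical value is about $0.763$. Theorems \ref{thm:main}(ii) and \ref{thm:mat} give
\[
n^{-3/2}\,\mE\|J_\tau\|_{\ell_\infty\to\ell_1}\longrightarrow2P_*\approx1.526\qquad\text{for every }\tau\in[-1,1].
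\]
For comparison, the pl RDT bound in \cite{Stojnic} is $1.5377$.

Theorem \ref{thm:main}(iii) also applies to the normalized indicators of $k$-element sets. It shows that the largest entry sum of a $k\times k$ submatrix of $J_1$ exceeds the largest entry sum of a \emph{principal} $k\times k$ submatrix by at most $Ckn^{1/2-c}$ in expectation.

\subsection{Discussion}

One of the questions in \cite{Stojnic} concerns the role of convexity. For spin sets in the unit ball, convexity cannot replace homogeneity in Theorem \ref{thm:main}. Let $\cS$ be the convex hull of the $\ell_1$ unit ball and $\delta\cU^n$, with $\delta>0$ small and fixed. This set is invariant under signed permutations.

All but at most $p-1$ entries of the vector $A^s(e_{i_1},\dots,e_{i_{p-1}},\cdot)$ have variance at most $1/p$, with equality when $i_1=\dots=i_{p-1}$. Taking $p-1$ of the spin vectors equal to $e_1$ gives
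\[
\xi^s(p;\cS)\ge\frac\delta{\sqrt p}-o(1).
\]
On the other hand, write $x\in\cS$ as $tu+(1-t)\delta z$ with $t\in[0,1]$, $\|u\|_1\le1$, and $z\in\cU^n$. Then
\[
A(x,\dots,x)=t^pA^s(u,\dots,u)+pt^{p-1}(1-t)\delta A^s(u,\dots,u,z)+O(\delta^2\|A\|).
\]
By multilinearity and (\ref{eq:conc}), the expected maxima of $|A^s(u,\dots,u)|$ and $|A^s(u,\dots,u,z)|$ are at most $O(\sqrt{\log n})$ and $\sqrt{n/p}+O(\sqrt{\log n})$, respectively. Since $pt^{p-1}(1-t)\le1/2$,
\[
\xi^0(p;\cS)\le\frac\delta{2\sqrt p}+O(\delta^2)+o(1).
\]
So the conclusion of Theorem \ref{thm:main}(iii) fails for this convex set. By part (i), the conclusion of part (ii) fails as well.

Permutation invariance entered Theorem \ref{thm:main} only through the reduction of the $p$-tuples to subexponentially many orbits. Our proofs leave two questions open.
\begin{enumerate}
\item Does Theorem \ref{thm:main}(i) hold, with an error $o(1)$, for arbitrary spin sets?
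\item Does $\xi^s-\xi^0\to0$ hold for the scaled $\ell_q$ balls with $2<q<\infty$, and for the intersections of a box with the sphere proposed in \cite{Stojnic}? By Remark \ref{rem:rdt}, it would suffice to prove the $\sqrt p$ identity for independent couplings.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AC} A. Auffinger and W.-K. Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. \emph{Ann. Probab.}, 45, 2017.

\bibitem{Banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 7, 1938.

\bibitem{BS} E. Bates and Y. Sohn. Balanced multi-species spin glasses. Preprint, 2025.

\bibitem{BM} J. Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

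\bibitem{BPR} R. Brunetti, G. Parisi, and F. Ritort. Asymmetric Little spin-glass model. \emph{Phys. Rev. B}, 46, 1992.

\bibitem{CCM} F. Camilli, P. Contucci, and E. Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240.

\bibitem{CHI} H.-B. Chen, F.-H. Ho, and V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.

\bibitem{DM} S. Dartois and B. McKenna. Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. Preprint, 2024.

\bibitem{Dineen} S. Dineen. \emph{Complex Analysis on Infinite Dimensional Spaces}. Springer, 1999.

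\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem{GG} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A}, 31, 1998.

\bibitem{Guerra} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233, 2003.

\bibitem{Issa} V. Issa. Existence and uniqueness of permutation-invariant optimizers for Parisi formula. Preprint, 2024.

\bibitem{Little} W. A. Little. The existence of persistent states in the brain. \emph{Math. Biosci.}, 19, 1974.

\bibitem{Mourrat} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2, 2021.

\bibitem{PanBook} D. Panchenko. \emph{The Sherrington-Kirkpatrick Model}. Springer, 2013.

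\bibitem{PanVec} D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.}, 46, 2018.

\bibitem{OneD} Phase transitions in 1D spin glass models with power law interactions with and without a random field. arXiv:2612.43423.

\bibitem{Stojnic} M. Stojnic. Ground state energies of multipartite $p$-spin models -- partially lifted RDT view. arXiv:2509.05916.

\bibitem{Subag} E. Subag. TAP approach for multispecies spherical spin glasses II: The free energy of the pure models. \emph{Ann. Probab.}, 51, 2023.

\bibitem{Tal} M. Talagrand. The Parisi formula. \emph{Ann. of Math.}, 163, 2006.

\end{thebibliography}

\end{document}
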